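# The critical gap: Which per-sample KL coefficients make PPO converge

Claude

*Autonomous unpublished manuscript*

## Abstract

The clipped objective of Proximal Policy Optimization (PPO) belongs to a family of Kullback–Leibler surrogates whose coefficient depends on each sample's importance ratio and advantage. We determine when a member of this family finds the optimal policy. We study the sampled algorithm on finite-horizon decision processes with tabular softmax policies, allowing noisy returns, a fixed batch size, repeated minibatch epochs, a learned baseline and any constant learning rate. For every coefficient that vanishes on-policy and never reverses a sample's gradient, we compute a *critical gap* from the convex hull of one planar curve. If the action values are separated by more than this gap, the policy converges almost surely to the optimum. Under a regularity condition met by all continuous coefficients, no smaller gap suffices, even on two-armed bandits. A continuous coefficient has critical gap zero for all hyperparameters exactly when its trust region is conical in the plane of log-ratio and advantage. For these coefficients we also obtain the exact almost sure growth of the regret.

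## 1 Introduction

PPO [1] trains for several epochs on each batch of experience and uses a clip to limit how far the batch moves the policy. Colletti and Holzinger [2] observed that the clip has the same gradient as a KL penalty with a per-sample coefficient $\beta(w,A)$, where $w$ is the importance ratio and $A$ the advantage estimate. They proposed designing algorithms by choosing this function, and asked which choices retain the classical guarantees. We answer that question for the guarantee of convergence to an optimal policy.

Earlier analyses leave this undecided for a fixed, noisy and reused batch. Kuba et al. [3] cover a broad family of surrogates, but with exact advantages and exact maximisation. Huang et al. [4] prove global convergence for a variant of PPO-Clip. Döring et al. [5] and Su et al. [6] allow sample reuse and bound the gradient norm up to residual terms. Dai et al. [7] reach a neighbourhood of a regularised optimum, and reach that optimum itself when the batch size grows. Gao et al. [8] observe numerically that reuse shifts the limiting policy, and leave the effect open. Almost sure convergence at every constant learning rate is known for REINFORCE, from Mei et al. [9] for bandits and Robertson et al. [10] for finite-horizon problems. Those results concern an unbiased update, and the update is biased from the second epoch on.

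We show that one number governs the worst-case effect of this bias. Put $g(x,A)=e^xA+\beta(e^x,A)$. For $K$ epochs with step size $\eta$ per sample, define
$$x_0=0,\qquad x_{k+1}=x_k+2\eta\,g(x_k,A),\qquad h(A)=x_K/2 .$$
For continuous $g$, the critical gap at return scale $R$ is
$$\gamma_R=\max\bigl\{\,|\mathbb E X| \;:\; X\text{ is a random variable in }[-R,R]\text{ with }\mathbb E\,h(X)=0\,\bigr\}.$$
Theorem 1 proves almost sure convergence whenever the optimal action values at each state are more than $\gamma_R$ apart, and shows that this threshold is exact. It also covers discontinuous coefficients such as the clip. To our knowledge it is the first exact convergence criterion for sampled multi-epoch PPO.

The criterion resolves the design question within this class. By Theorem 2, a continuous coefficient converges on every problem without ties, for all hyperparameters, if and only if
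$$wA+\beta(w,A)=A\,\phi\!\left(\frac{\log w}{A}\right)\qquad\text{whenever }A\log w>0,$$
for some function $\phi$. The allowed change in $\log w$ must therefore be **proportional to the advantage**. No clip with a fixed band has this property, however its edges are softened or shifted.

The proof uses the expected update only near deterministic policies, where it can be computed for any step size. This resembles the use of invasion rates in population dynamics [11]. Elsewhere it uses a sequence of batches, of positive probability, that brings the policy close to a deterministic one. We borrow the exploration property of softmax updates from [10], and remove the baseline error with a perturbed test function in the sense of [12].

Section 2 fixes the setting. Section 3 develops the single-state analysis and proves Theorem 1. Section 4 classifies the coefficients and evaluates the critical gap of PPO-Clip. Sections 5 and 6 discuss scope and open questions, and Appendix A computes the regret.

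## 2 Background

### 2.1 The per-sample surrogate

The surrogate of [2] assigns to a sample the objective $wA+\beta\log\pi_{\theta'}(a\mid s)$. Here $w=\pi_{\theta'}(a\mid s)/\pi_\theta(a\mid s)$, and $\beta=\beta(w,A)$ is not differentiated. Its gradient is
$$g(\log w,A)\,\nabla_{\theta'}\log\pi_{\theta'}(a\mid s),\qquad g(x,A)=e^xA+\beta(e^x,A).\tag{1}$$
We call the value of $g$ the *multiplier* of the sample. We call $g$ a *shape* if it is Borel, bounded on bounded sets, and satisfies two conditions.

- **(S1)** For every $A$, $g(0,A)=A$ and $g$ is continuous at $(0,A)$.
- **(S2)** For every $(x,A)$, $A\,g(x,A)\ge0$.

Thus the penalty vanishes on-policy, and it may cancel a sample's gradient but may not reverse it. PPO-Clip is the shape with $g=0$ when $A>0$ and $e^x>1+\epsilon$, or when $A<0$ and $e^x<1-\epsilon$, and $g=e^xA$ otherwise. The soft and asymmetric clips suggested in [2] are also shapes.

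### 2.2 The decision process

We consider a Markov decision process (MDP) with horizon $H$, finitely many states, $m\ge2$ actions and bounded random rewards. The state includes the time step, and every state is reachable under some policy.

The *gap* of the MDP is
$$\min_s\min_{a\ne a'}|Q^*(s,a)-Q^*(s,a')|.$$
When it is positive, the optimal policy $\pi^*$ is unique. Let $\nu^*_{s,a}$ be the law of the return obtained by taking $a$ at $s$ and then following $\pi^*$. The *spread* is the largest distance between a point of $\operatorname{supp}\nu^*_{s,a}$ and a point of $\operatorname{supp}\nu^*_{s,a'}$, over all $s$ and $a\ne a'$. If all returns lie in an interval of length $R$, the spread is at most $R$.

### 2.3 The algorithm

The policy is $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$. The hyperparameters are integers $N,K\ge1$ and step sizes $\eta>0$ and $\alpha\in(0,1]$. The initial logits $\theta_0$ and baseline $b_0$ are arbitrary.

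Iteration $t$ draws $N$ independent episodes from $\pi_t=\pi_{\theta_t}$. Each visited pair $(s_i,a_i)$ is a sample, with return-to-go $G_i$ and advantage $A_i=G_i-b_t(s_i)$. Starting from $\theta'=\theta_t$, the algorithm runs $K$ epochs. An epoch partitions the samples into minibatches by any rule, possibly random or data-dependent, and for each minibatch $\mathcal B$ in turn sets
$$\theta'\leftarrow\theta'+\eta\sum_{i\in\mathcal B}g(\log w_i,A_i)\,\nabla_{\theta'}\log\pi_{\theta'}(a_i\mid s_i).\tag{2}$$
The final value is $\theta_{t+1}$. If the loss is averaged over minibatches, $\eta$ is the learning rate divided by the minibatch size. The baseline takes one regression step,
$$b_{t+1}(s)=b_t(s)+\frac{\alpha}{N}\sum_{i:\,s_i=s}\bigl(G_i-b_t(s)\bigr).\tag{3}$$

## 3 The lone-sample view of PPO

### 3.1 Response of a shape

Suppose the policy at a state is almost deterministic and one sample takes a rare action. Each use of that sample moves its logit by about $\eta g$ and the dominant logit by about $-\eta g$. Accordingly, a *lone path* for the advantage $A$ is a sequence
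$$x_0=0,\qquad x_{k+1}=x_k+2\eta g_k\quad(0\le k<K),\tag{4}$$
in which each $(x_k,A,g_k)$ lies in the closure of the graph of $g$. Taking the closure accounts for discontinuities.

The *response set* $\Gamma$ consists of the points $(A,x_K/2)$ over all lone paths. Its part $\Gamma_R$ with $|A|\le R$ is compact. The *response* $h(A)$ is the value of $x_K/2$ when $g_k=g(x_k,A)$ throughout.

By (S1) and (S2), $g_0=A$ and $Ag_k\ge0$. Hence $h(0)=0$ and
$$Ay\ge\eta A^2\qquad\text{for all }(A,y)\in\Gamma.\tag{5}$$
The **critical gap** is
$$\gamma_R=\max\bigl\{|u|:(u,0)\in\operatorname{conv}\Gamma_R\bigr\}.\tag{6}$$

Call $A$ *regular* if $(A,h(A))$ is the only point of $\Gamma$ over $A$. Call $\Gamma_R$ *tame* if its points over regular advantages are dense in it. When $g$ is continuous, every $A$ is regular, $\Gamma_R$ is tame, and (6) is the formula of the introduction.

### 3.2 Dynamics at one state

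Only samples taken at $s$ change the logits and baseline at $s$, so we fix $s$ and drop it from the notation. Write $\theta_t(a)$ for the logits, $Z_t=\sum_ae^{\theta_t(a)}$ and $p_t(a)=e^{\theta_t(a)}/Z_t$. Let $d_t$ be the probability that an episode of $\pi_t$ visits $s$, and put
$$n_t(a)=\sum_{t'<t}d_{t'}p_{t'}(a).$$
The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the history before batch $t$, and $\Delta X_t=X_{t+1}-X_t$. Constants $C$ are deterministic and do not depend on $t$ or on the current logits.

A sample with action $a$ and multiplier $g$ adds $\eta g(\mathbf 1_a-p')$ to the logits, where $p'$ is the current inner-loop policy. The sum of the logits is therefore constant, and we normalise it to zero.

Update (3) is a convex combination, so the baseline and all returns stay in a fixed compact interval $J$. At most $NK$ terms of (2) act at $s$ in one iteration. By induction over these terms, the multipliers are bounded and no logit moves by more than a constant $B$ during an iteration. In particular, probabilities change by a factor of at most $e^{2B}$.

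The action $a$ is sampled at $s$ with probability at most $Nd_tp_t(a)$. If it is not sampled, its logit moves by at most $Cp_t(a)$, and moves only if $s$ is visited. Therefore
$$\mathbb E_t|\Delta\theta_t(a)|\le C\,d_tp_t(a).\tag{7}$$

We use the conditional Borel–Cantelli lemma in the following form. For nonnegative $Y_t$ determined by the end of iteration $t$, the sum $\sum Y_t$ is almost surely finite on $\{\sum\mathbb E_tY_t<\infty\}$. The converse holds for indicators. The next lemma adapts the exploration property of [10].

**Lemma 1 (Exploration).** *Almost surely, at every state, $\sum_t d_t/Z_t=\infty$ and $n_t(a)\to\infty$ for every $a$.*

*Proof.* Suppose first that $\sum d_t=\infty$ almost surely at the given state. By (7) and the bound $B$,
$$\mathbb E_t|\Delta e^{-\theta_t(a)}|\le Cd_t/Z_t .$$
On $\{\sum d_t/Z_t<\infty\}$ all logits are thus bounded below. They sum to zero, so $Z_t$ is bounded, which contradicts $\sum d_t=\infty$. This event is therefore null.

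On $\{\sup_t n_t(a)<\infty\}$, inequality (7) makes $\theta_t(a)$ bounded. Then $\sum d_t/Z_t=\sum e^{-\theta_t(a)}\Delta n_t(a)$ is finite, so this event is null too.

An initial state has constant $d_t>0$. Any other state has a predecessor pair $(s',a')$ with $d_t(s)\ge P(s\mid s',a')\,d_t(s')\pi_t(a'\mid s')$ and $P(s\mid s',a')>0$. Induction on the time step gives $\sum d_t=\infty$ everywhere. ∎

**Lemma 2 (Drift and fluctuation).** *Let $X_t$ and $v_t\in[0,1]$ be adapted, with $|\Delta X_t|\le C$. For a real number $\mu$, consider the inequalities*
$$\mathbb E_t\Delta X_t\ge\mu v_t,\qquad \mathbb E_t|\Delta X_t|\le Cv_t .$$

*(i) Suppose $\mu>0$ and they hold for $T\le t<T'$, where $T\le T'$ are stopping times. Put $\lambda=\min(1/C,\mu/C^2)$. On $\{T<\infty\}$, the conditional probability that $X$ falls to $X_T-D$ or below during $[T,T']$ is at most $e^{-\lambda D}$.*

*(ii) Almost surely on the event that they hold for all large $t$ and $\sum v_t=\infty$, we have $\liminf X_t/\sum_{t'<t}v_{t'}\ge\mu$.*

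*Proof.* Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E_te^{-\lambda\Delta X_t}\le1-\lambda\mu v_t+\lambda^2C^2v_t\le1 .$$
The maximal inequality for nonnegative supermartingales gives (i). In (ii), the martingale part of $X$ has predictable variation at most $C^2\sum_{t'<t}v_{t'}+O(1)$. It is therefore $o(\sum_{t'<t}v_{t'})$ by the martingale strong law [13, Ch. 12]. ∎

### 3.3 Partition of the rollout

Let $\nu_{t,a}$ be the law of the return when $a$ is taken at $s$ and $\pi_t$ is followed afterwards. Fix reference laws $\nu_a$ on $J$, with means $Q_a$, and fix an action $j$. Put
$$q_t=1-p_t(j),\qquad e_t=\max_a\|\nu_{t,a}-\nu_a\|_{\mathrm{TV}}.$$
For $\sigma=\pm1$, let $h_\sigma(A)=\min\{\sigma y:(A,y)\in\Gamma\}$. This function is locally bounded and lower semicontinuous.

We estimate the expected change in the logit of an action $a\ne j$. The index $t$ is omitted, and $o(1)$ denotes a quantity that tends to zero uniformly as $q+e\to0$. The batch falls into one of three cases.

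**Case 1: every sample at $s$ takes $j$.** Each term of (2) moves every logit by $O(q)$. By (S1) and compactness, each multiplier is $A_i+o(1)$. Hence
$$\Delta\theta(a)=-\eta K\,p(a)\sum_{i:\,s_i=s}\bigl(A_i+o(1)\bigr).$$
A given episode takes $j$ at $s$ with probability $d(1-q)$. Independently, the other episodes are compatible with this case with probability $(1-dq)^{N-1}$. The contribution to $\mathbb E_t\Delta\theta(a)$ is therefore
$$Ndp(a)\bigl[-\eta K(Q_j-b)+o(1)\bigr].$$

**Case 2: one sample at $s$ takes $a$ and all others at $s$ take $j$.** This has probability $Ndp(a)(1-dq)^{N-1}$, and the return of the lone sample has conditional law $\nu_{t,a}$. Let $A$ be its advantage, and let $\tilde x_k$ and $\tilde g_k$ be its log-ratio and multiplier in epoch $k$.

Its term changes $\theta'(a)$ by $\eta\tilde g_k+O(q)$ and $\theta'(j)$ by $-\eta\tilde g_k+O(q)$. All other changes are $O(q)$. Since $\log p'(a)=\theta'(a)-\theta'(j)+O(q)$,
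$$\tilde x_k=2\eta\sum_{l<k}\tilde g_l+O(q),\qquad \Delta\theta(a)=\eta\sum_{k<K}\tilde g_k+O(q).$$
These quantities are bounded, and each of their limit points as $q\to0$ is a lone path. So for every $\omega>0$, the point $(A,\Delta\theta(a))$ lies within distance $\omega$ of $\Gamma$ once $q$ is small enough.

**Case 3: all other batches.** If $a$ is sampled, a second sample at $s$ also avoids $j$, which has probability at most $N^2dp(a)q$. If $a$ is not sampled, then $|\Delta\theta(a)|\le Cp(a)$, and some sample at $s$ avoids $j$, which has probability at most $Ndq$. The contribution is $O(dp(a)q)$.

Combining the cases, for each fixed $\omega>0$,
$$\mathbb E_t[\sigma\Delta\theta(a)]\ge Ndp(a)\bigl[F_\omega(b)-\sigma\eta K(Q_j-b)-o(1)\bigr],\tag{8}$$
where
$$F_\omega(z)=\int\min_{|A-(u-z)|\le\omega}h_\sigma(A)\,\nu_a(du)-\omega .$$

The same partition gives, for all values of $q$ and $e$,
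$$\mathbb E_t|\Delta p(a)|\le C\,d\,p(a)\,q.\tag{9}$$
Indeed, in Case 1 the change is at most $Cp(a)q$, and is zero unless $s$ is visited. The other cases have total probability at most $Ndq$, and there the change is at most $Cp(a)$.

### 3.4 Drift of a rare action

The bound (8) depends on the baseline, which keeps fluctuating because $\alpha$ is constant. A bounded correction to the logit removes this dependence. Let $I_j$ be the convex hull of $\operatorname{supp}\nu_j$.

**Lemma 3 (Corrected drift).** *Suppose an affine function $\ell$ satisfies*
$$\int h_\sigma(u-z)\,\nu_a(du)\ge\ell(z)\qquad\text{for all }z\in I_j.\tag{10}$$
*For every $\xi>0$ there are $\delta>0$ and a bounded function $f$ on $J$ such that $\psi_t=\sigma\theta_t(a)+p_t(a)f(b_t)$ satisfies*
$$\mathbb E_t\Delta\psi_t\ge Nd_tp_t(a)\bigl(\ell(Q_j)-\xi\bigr)\qquad\text{whenever }q_t,e_t\le\delta .$$
*At all times, $|\Delta\psi_t|\le C$ and $\mathbb E_t|\Delta\psi_t|\le Cd_tp_t(a)$.*

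*Proof.* If $\omega_n\to0$ and $z_n\to z\in I_j$, then lower semicontinuity and Fatou's lemma give $\liminf F_{\omega_n}(z_n)\ge\ell(z)$. By compactness, there is $\omega>0$ with $F_\omega(z)\ge\ell(z)-\xi/2$ whenever $\operatorname{dist}(z,I_j)\le\omega$. Both functions are bounded on $J$, so for some $M\ge0$,
$$F_\omega(z)\ge\ell(z)-\xi/2-M\operatorname{dist}(z,I_j)\qquad(z\in J).$$
Let $\ell'$ be the slope of $\ell$ and put $\kappa=-\ell'-\sigma\eta K$. The bracket in (8) is then at least
$$\ell(Q_j)-\xi/2+\kappa(Q_j-b)-M\operatorname{dist}(b,I_j)-o(1).\tag{11}$$

A return observed at $s$ has mean $Q_j+o(1)$ and lies in $I_j$ with probability $1-o(1)$. By (3) and convexity of the distance,
$$\mathbb E_t\Delta b=\alpha d\bigl(Q_j-b+o(1)\bigr),\qquad
\mathbb E_t\Delta\operatorname{dist}(b,I_j)\le\alpha d\bigl(o(1)-\operatorname{dist}(b,I_j)\bigr).$$
Choose
$$f(z)=-\frac N\alpha\bigl(\kappa z+M\operatorname{dist}(z,I_j)\bigr).$$
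The increment of the correction is $p_t(a)\,\Delta f(b_t)+f(b_{t+1})\,\Delta p_t(a)$. The first term has conditional mean at least
$$Ndp(a)\bigl[-\kappa(Q_j-b)+M\operatorname{dist}(b,I_j)-o(1)\bigr],$$
which cancels both baseline terms in (11). By (9), the second term has mean $O(dp(a)q)$. The drift bound follows for small $\delta$. The last assertions follow from (7), (9) and the fact that $b$ changes only when $s$ is visited. ∎

We say that $a$ *rises against* $j$ if (10) holds with $\sigma=1$ and $\ell(Q_j)>0$. It *falls against* $j$ if (10) holds with $\sigma=-1$ and $\ell(Q_j)>0$. Let $\mathcal S_\delta$ be the event that $q_t,e_t\le\delta$ for all large $t$.

**Lemma 4 (Rising and falling actions).** *Let $\delta$ be small enough. If $a$ falls against $j$, then $\theta_t(a)\to-\infty$ almost surely on $\mathcal S_\delta$. If $a$ rises against $j$, then $\mathbb P(\mathcal S_\delta)=0$.*

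*Proof.* By Lemmas 1, 2(ii) and 3, there is $\mu>0$ such that, almost surely on $\mathcal S_\delta$, we have $\sigma\theta_t(a)\ge\mu n_t(a)$ for large $t$, and $n_t(a)\to\infty$. This proves the first claim. For $\sigma=1$, since $\Delta n_t(a)\le1$, it gives
$$\sum_t d_t/Z_t=\sum_te^{-\theta_t(a)}\Delta n_t(a)<\infty,$$
which Lemma 1 excludes. ∎

### 3.5 Reaching and leaving a deterministic policy

Away from deterministic policies we have no control over the sign of the drift. The next lemma does not need any. In both lemmas of this subsection, $T$ is any deterministic time and the constants do not depend on it.

**Lemma 5 (Steering).** *Let $W$ be a set of actions with $j\notin W$. Suppose there are points $u_a\in\operatorname{supp}\nu_a$, for $a\in W\cup\{j\}$, with $u_a<u_j$ for all $a\in W$. For each $\zeta\in(0,1)$ there is $\rho>0$ such that, on $\{p_T(j)\ge\zeta\}$,*
$$\mathbb P_T\bigl(p_t(W)\le\zeta\text{ or }e_t>\rho\text{ for some }t\ge T\bigr)\ge\rho .$$

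*Proof.* Assume $W$ is nonempty, and put
$$r=\tfrac18\bigl(u_j-\max_{a\in W}u_a\bigr),\qquad
\rho_0=\tfrac12\min_{a\in W\cup\{j\}}\nu_a([u_a-r,u_a+r])>0 .$$
Let $T'$ be the first $t\ge T$ with $p_t(W)\le\zeta$ or $e_t>\rho_0$. For $T\le t<T'$, prescribe the action $a_t=j$ if $b_t\le u_j-4r$, and otherwise a most probable action of $W$. Call the iteration *steered* if every sample at $s$ takes $a_t$ and has return within $r$ of $u_{a_t}$.

Consider a steered iteration that visits $s$. If $a_t=j$, all advantages are at least $3r$. By (S2), every term weakly raises $\theta(j)$ and weakly lowers the other logits. If $a_t\in W$, all advantages are at most $-3r$, and every term weakly lowers $\theta(a_t)$ and weakly raises the others. In the first minibatch acting at $s$, the multipliers equal the advantages. In both cases, therefore,
$$\Delta\theta_t(j)\ge3\eta r\min\{p_t(j),1-p_t(j)\}.\tag{12}$$

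To bound the other logits, put $L=\max_a\theta_T(a)$ and
$$\Psi_t=\sum_{a\ne j}(\theta_t(a)-L)_+ ,$$
so that $\Psi_T=0$. A steered iteration with $a_t=j$ does not increase $\Psi$. Neither does one with $a_t\in W$ and $\theta_t(a_t)\ge L+B$, because the decrease of $\theta(a_t)$ then counts in full and equals the total increase of the other logits. In the remaining case, $p_t(a_t)\ge\zeta/m$ shows that every logit is at most $L+B+\log(m/\zeta)$. Then
$$\Psi_{t+1}\le\Lambda:=m\bigl(2B+\log(m/\zeta)\bigr).$$

As long as all iterations are steered, we thus have $\theta_t(a)\le L+\Lambda$ for $a\ne j$, and $\theta_t(j)\ge\theta_T(j)\ge L+\log\zeta$. Hence $p_t(j)\ge\zeta_1:=\zeta e^{-\Lambda}/m$. Before $T'$ we also have $1-p_t(j)>\zeta$. By (12), each steered visit raises $\theta(j)$ by at least $3\eta r\zeta_1$. There is therefore a deterministic $n\ge1$ such that $T'$ is reached within $n$ consecutive steered visits.

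Along such a run $p_t(a_t)\ge\zeta_1$. Given the past and the set of episodes that visit $s$, the next iteration is steered with probability at least $(\zeta_1\rho_0)^N$. By Lemma 1, $s$ is visited infinitely often. Hence $\mathbb P_T(T'<\infty)\ge\rho:=(\zeta_1\rho_0)^{Nn}$. Since $\rho\le\rho_0$, the lemma follows. ∎

**Lemma 6 (Leaving).** *Suppose the actions other than $j$ are partitioned into a set $U$ of actions that rise against $j$ and a set $W$ of actions that fall against $j$. For every small enough $\delta$ there is $\zeta>0$ with the following property. On $\{q_T\le\zeta\}$, with $\mathbb P_T$-probability at least $1/2$, either $q_t\le\delta$ for all $t\ge T$, or some $t\ge T$ has $e_t>\delta$ or $p_t(U)\ge\zeta$.*

*Proof.* Let $T'$ be the first $t\ge T$ with $q_t>\delta$ or $e_t>\delta$. Lemma 3 gives processes $\psi^a$ and constants $0<\mu\le C$ such that, for $T\le t<T'$,
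$$\mathbb E_t\Delta\psi^a_t\ge\mu d_tp_t(a),\qquad\mathbb E_t|\Delta\psi_t^a|\le Cd_tp_t(a).$$
Put $\chi=\mu/(2C)$. Let $T''$ be the earlier of $T'$ and the first $t\ge T$ with $p_t(U)\ge\chi p_t(W)$.

The logits sum to zero, so $X=\sum_{a\in W}\psi^a-\sum_{a\in U}\psi^a$ differs from $\theta(j)$ by a bounded amount. For $T\le t<T''$,
$$\mathbb E_t\Delta X_t\ge\tfrac\mu2d_tp_t(W),\qquad\mathbb E_t|\Delta X_t|\le2Cd_tp_t(W).$$
Apply Lemma 2(i) to $X$ and to the $\psi^a$. There is $D>0$, independent of $\zeta$, such that with probability at least $1/2$ both of the following hold.

1. On $[T,T'']$, relative to time $T$, the logit of $j$ loses at most $D$ and each logit in $W$ gains at most $D$.
2. If $T''<\infty$, then on $[T'',T']$, relative to time $T''$, each logit in $U$ loses at most $D$ and each logit in $W$ gains at most $D$.

Assume both. The conclusion is immediate unless $T'<\infty$ and $q_{T'}>\delta$, so assume this too, and take $\zeta\le1/2$. For $T\le t<T''$, statement 1 gives $p_t(W)\le2e^{2D}\zeta$, and hence $q_t\le4e^{2D}\zeta$. Thus $q_{T''}\le4e^{2B+2D}\zeta$, which is at most $\delta$ for small $\zeta$.

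It follows that $T''<T'$, so $p_{T''}(U)\ge\chi p_{T''}(W)$. Statement 2 now gives $p_{T'}(U)\ge\chi e^{-2D}p_{T'}(W)$. Since $q_{T'}>\delta$, we obtain $p_{T'}(U)\ge\chi e^{-2D}\delta/2$, which is at least $\zeta$ for small $\zeta$. ∎

### 3.6 The critical gap

The lemmas combine into the main result.

**Theorem 1 (Critical gap).** *Fix a shape, $\eta>0$, $K\ge1$ and $R>0$. The following hold for every $N$, $\alpha$, minibatch rule and initialisation.*

*(a) On every MDP with spread at most $R$ and gap greater than $\gamma_R$, almost surely $\pi_t\to\pi^*$ at every state.*

*(b) Suppose $\Gamma_R$ is tame and $0\le\gamma<\gamma_R$. There is a two-armed bandit with spread at most $R$ and gap greater than $\gamma$ on which $\mathbb P(\pi_t\to\pi^*)<1$.*

*Proof of (a).* We use backward induction on the time step. Fix $s$, assume convergence at all later states, and take $\nu_a=\nu^*_{s,a}$. Coupling the continuations under $\pi_t$ and $\pi^*$ shows that $e_t\to0$ almost surely.

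*Step 1: better actions rise and worse actions fall.* For $a\ne j$, let $u_0=Q_a-Q_j$ and let $\sigma$ be its sign. Then $\gamma_R<|u_0|\le R$. Consider the compact convex set
$$\mathcal C=\{(A,\sigma y):(A,y)\in\operatorname{conv}\Gamma_R\}.$$
Its section over $u_0$ contains a positive number by (5), and omits zero by (6). Hence $\mathcal C$ is disjoint from the closed half-line $\{u_0\}\times(-\infty,0]$, and a line separates the two strictly. That line is not vertical, because both sets have points over $u_0$.

We obtain an affine $\ell_0$ with $h_\sigma\ge\ell_0$ on $[-R,R]$ and $\ell_0(u_0)>0$. For $u\in\operatorname{supp}\nu_a$ and $z\in I_j$, the bound on the spread gives $|u-z|\le R$. So (10) holds with $\ell(z)=\ell_0(Q_a-z)$, and $\ell(Q_j)>0$.

*Step 2: the policy approaches a deterministic one infinitely often.* Let $\Omega_j$ be the event that $j$ has the largest value $Q_j$ among the actions with $\limsup p_t(j)>0$. These events partition the sample space. Let $U$ and $W$ be the sets of actions better and worse than $j$. On $\Omega_j$ we have $p_t(U)\to0$.

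We use a consequence of Lévy's zero–one law [13, Ch. 14]. If the events $\mathcal E_T$ decrease in $T$, then all of them occur almost surely on $\{\limsup_T\mathbb P_T(\mathcal E_T)>0\}$. Indeed, for $T\ge n$ we have $\mathbb P_T(\mathcal E_T)\le\mathbb P_T(\mathcal E_n)$, and the right side tends to $\mathbf 1_{\mathcal E_n}$.

Lemma 5 applies with $u_j=\max\operatorname{supp}\nu_j$ and $u_a=\min\operatorname{supp}\nu_a$ for $a\in W$. On $\Omega_j$, every small enough rational $\zeta$ satisfies $p_T(j)\ge\zeta$ infinitely often. The zero–one law and $e_t\to0$ then show that $p_t(W)\le\zeta$ infinitely often. Thus $\liminf q_t=0$ almost surely on $\Omega_j$.

*Step 3: the policy stays there.* Fix a small rational $\delta$, take $\zeta$ from Lemma 6, and set
$$\mathcal E_T=\{q_t\le\delta\text{ for all large }t\}\cup\{e_t>\delta\text{ or }p_t(U)\ge\zeta\text{ for some }t\ge T\}.$$
By Step 2 and Lemma 6, on $\Omega_j$ we have $\mathbb P_T(\mathcal E_T)\ge1/2$ infinitely often. Hence every $\mathcal E_T$ occurs. The second alternative fails for large $T$, so the first holds. Therefore $q_t\to0$ almost surely on $\Omega_j$.

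If $U$ is nonempty, Lemma 4 shows that $\Omega_j$ is null. So $j$ is almost surely the optimal action, and the induction is complete. ∎

*Proof of (b).* Choose $(u,0)\in\operatorname{conv}\Gamma_R$ with $|u|=\gamma_R$, and let $\sigma$ be the sign of $u$. Mix this point with a small weight on $(-\sigma R,h(-\sigma R))$. By (5), the result $(u',y')$ has $\sigma u'>\gamma$ and $\sigma y'<0$. These inequalities are strict, so tameness gives a finitely supported law $\nu$ on regular points of $[-R,R]$ with
$$\sigma\int A\,\nu(dA)>\gamma,\qquad\sigma\int h(A)\,\nu(dA)<0 .$$
Let arm $j$ pay $0$ and let arm $a$ pay according to $\nu$. The spread is at most $R$ and the gap exceeds $\gamma$. Take these laws as the reference laws, so that $e_t=0$ and $I_j=\{0\}$. Then (10) holds with the sign $-\sigma$ and the positive constant $\ell=-\sigma\int h\,d\nu$.

*Case $\sigma=-1$.* Arm $j$ is optimal, but $a$ rises against it. By Lemma 4, $\mathbb P(\pi_t\to\pi^*)=0$.

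*Case $\sigma=1$.* Arm $a$ is optimal, but it falls against $j$. By (5), $\nu$ has a negative atom, so Lemma 5 applies with $W=\{a\}$. For every $\zeta>0$ there is thus a time $T$ with $\mathbb P(q_T\le\zeta)>0$. Lemma 6 with $U=\emptyset$ gives $\mathbb P(\mathcal S_\delta)>0$ for small $\delta$. On this event, Lemma 4 shows that the policy converges to the worse arm. ∎

### 3.7 Interpretation

Near a deterministic policy, PPO evaluates a rare action by the mean of $h(A)$, whereas the objective calls for the mean of $A$. The critical gap is the largest true difference in value that this substitution can hide. Theorem 1 shows that, in the worst case over MDPs, nothing else obstructs convergence. Interference between samples, minibatch order, baseline noise and the horizon do not change the threshold. The batch size enters only through the per-sample step $\eta$.

## 4 Applications

### 4.1 Shapes with zero critical gap

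**Theorem 2 (Conical trust regions).** *Let $g$ be a continuous shape.*

*(a) For fixed hyperparameters, $\pi_t\to\pi^*$ almost surely on every MDP with positive gap and spread at most $R$ if and only if $h(A)=cA$ on $[-R,R]$ for a constant $c$.*

*(b) This holds for all hyperparameters and all $R$ if and only if there is a function $\phi$ on $(0,\infty)$ with*
$$g(x,A)=A\,\phi(x/A)\qquad\text{whenever }xA>0.\tag{13}$$
*If (13) fails, there is a counterexample with two arms and two epochs.*

*Proof.* By Theorem 1, the convergence property in (a) is equivalent to $\gamma_R=0$.

If $h(A)=cA$, then $c\ge\eta$ by (5), so $\gamma_R=0$. Conversely, let $\gamma_R=0$ and take $-R\le A_-<0<A_+\le R$. By (5), the segment joining the points of $\Gamma_R$ over $A_-$ and $A_+$ crosses the horizontal axis. It must cross at the origin, so $h(A_-)/A_-=h(A_+)/A_+$. This proves (a).

Under (13), condition (S2) gives $\phi\ge0$. The lone path is then $x_k=u_kA$, where $u_1=2\eta$ and $u_{k+1}=u_k+2\eta\phi(u_k)$. Hence $h$ is linear.

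Conversely, for $K=2$ we have $h(A)=\eta A+\eta g(2\eta A,A)$. If this is linear for every $\eta$, then $g(2\eta A,A)/A$ does not depend on $A\ne0$. Calling it $\phi(2\eta)$ gives (13). ∎

One example is the *conical ramp*
$$g(x,A)=A\cdot\operatorname{clip}\!\Bigl(1-\frac{x}{\epsilon A},\,0,\,1\Bigr),\qquad g(x,0)=0 .$$
It cancels a sample's gradient once $\log w/A\ge\epsilon$. For $2\eta\le\epsilon$, its response has slope
$$c=\frac\epsilon2\Bigl(1-\bigl(1-2\eta/\epsilon\bigr)^K\Bigr).\tag{14}$$
Inside the cone $0\le x/A\le\epsilon$, this multiplier is the derivative of $-(x-\epsilon A)^2/(2\epsilon)$. Targets for the log-ratio that are proportional to the advantage have been proposed before, on the basis of KL-regularised policy improvement [14, 15, 16]. Theorem 2 shows that this scaling is forced by the requirement of convergence under sample reuse.

### 4.2 PPO-Clip

Any shape whose coefficient $\beta$ vanishes near $(w,A)=(1,0)$ fails on some two-armed bandit, for every $\eta$ and every $K\ge2$. Indeed, all small $A$ are regular and satisfy $h(A)/A=\eta\sum_{k<K}e^{x_k}$. This exceeds $\eta K$ for $A>0$ and is below $\eta K$ for $A<0$. So $\gamma_R>0$ for small $R$, and Theorem 1(b) applies.

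For the clip itself the threshold can be evaluated. Put $\epsilon_+=\log(1+\epsilon)$ and $\epsilon_-=-\log(1-\epsilon)$.

**Proposition 3 (Critical gap of the clip).** *Consider PPO-Clip with fixed $0<\epsilon\le1/2$.*

*(a) For each $\eta$ and $K$, the set $\Gamma_R$ is tame for all but finitely many $R$.*

*(b) For fixed $K$ and $R$, $\gamma_R=\eta(K-1)R^2+O(\eta^2)$ as $\eta\to0$.*

*(c) For fixed $R$, $\gamma_R\to R\,\epsilon_-/(\epsilon_++\epsilon_-)$ as $\eta\to0$ and $\eta K\to\infty$.*

*Proof.* (a) Let $z_0=0$ and $z_{k+1}=z_k+2\eta Ae^{z_k}$. A lone path follows $z_k$ inside $(-\epsilon_-,\epsilon_+)$ and stops once it is strictly beyond an edge. So $A$ is irregular only if its first exit lands exactly on an edge at some step $k<K$. The responses are then $z_k/2$ and $z_{k+1}/2$.

Such an $A$ satisfies $2\eta|A|\le\epsilon_-<1$. Each $z_k$ with $k\ge1$ is a nonconstant analytic function of $A$, so there are finitely many irregular $A$. At each of them, the recursion
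$$z_{l+1}'=z_l'\,(1+2\eta Ae^{z_l})+2\eta e^{z_l}$$
gives $z_k'(A)>0$. Slightly increasing $|A|$ therefore stops the path at step $k$, and slightly decreasing it stops the path at step $k+1$. Both responses are limits of regular points. Thus $\Gamma_R$ is tame whenever $R$ and $-R$ are regular.

(b) For small $\eta$, no lone path with $|A|\le R$ reaches an edge, and $x_k=2\eta kA+O(\eta^2)$. Uniformly on $[-R,R]$,
$$\frac{h(A)}{\eta K}=A+\eta(K-1)A^2+O(\eta^2).$$
So $\mathbb Eh(X)=0$ implies $\mathbb EX=-\eta(K-1)\mathbb EX^2+O(\eta^2)$. We have $\mathbb EX^2\le R^2$, with equality for the law on $\{-R,R\}$ that satisfies $\mathbb Eh(X)=0$.

(c) Inside the band, each step has length between $2\eta(1-\epsilon)|A|$ and $2\eta(1+\epsilon)R$. All responses therefore lie within $O(\eta)$ of $[-\epsilon_-/2,\epsilon_+/2]$. Uniformly for $A$ bounded away from zero, they tend to the endpoint with the sign of $A$. Hence $\operatorname{conv}\Gamma_R$ converges in Hausdorff distance to the parallelogram with vertices
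$$(0,\epsilon_+/2),\quad(R,\epsilon_+/2),\quad(0,-\epsilon_-/2),\quad(-R,-\epsilon_-/2).$$
The origin is interior to it, so the sections along the horizontal axis also converge. The limiting section has endpoints $-R\epsilon_+/(\epsilon_++\epsilon_-)$ and $R\epsilon_-/(\epsilon_++\epsilon_-)$, and $\epsilon_->\epsilon_+$. ∎

| Shape and regime | Critical gap $\gamma_R$ |
|---|---|
| Any shape, one epoch | $0$ |
| PPO-Clip, small steps | $\eta(K-1)R^2+O(\eta^2)$ |
| PPO-Clip with $\epsilon=0.2$, limit of heavy reuse | $\approx0.550\,R$ |
| Continuous conical shape, any $\eta$ and $K$ | $0$ |

*Table 1: Critical gaps of the shapes considered above.*

## 5 Discussion

Writing the clip as a coefficient makes it natural to smooth or move the edge of the trust region. Such changes can alter the size of the critical gap, but Section 4.2 shows that they cannot remove it. Removing it for all hyperparameters requires a multiplier that is homogeneous in $(\log w,A)$. This constrains the inside of the trust region as well as its boundary, since the importance-weighted multiplier $wA$ is not homogeneous.

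The proof works state by state. It therefore also covers the position-dependent coefficients proposed in [2], with the gap at each state compared with the critical gap of the shape used there.

The results are asymptotic. They concern tabular policies, plain gradient steps and Monte Carlo advantages without normalisation. Coefficients that can reverse a sample's gradient, including a constant $\beta$, are outside our definition of a shape. The gap condition involves all pairs of actions, so even for conical shapes it excludes ties, which [10] allows for one epoch of REINFORCE.

## 6 Future work

**Small gaps and ties.** When two actions are closer than $\gamma_R$, the policy may keep mixing them, and the response of a third action is no longer described by (4). We do not know whether the long-run loss in value is always $O(H\gamma_R)$.

**Bootstrapped advantages.** Lemma 3 corrects for the baseline at a single state. Bootstrapping introduces errors from later states, which are updated at different rates.

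**Normalised updates.** Advantage normalisation makes the response depend on the rest of the batch, and adaptive optimisers make it depend on earlier batches. Whether a formula like (6) survives in these settings is open.

## Appendix A. Regret under a linear response

When the response is linear, its slope determines the regret. Let $S^*$ be the set of states that $\pi^*$ visits with positive probability, and let $V^\pi$ be the expected return of an episode under $\pi$.

**Theorem 4 (Almost sure regret).** *Suppose $\Gamma_R=\{(A,cA):|A|\le R\}$. On every MDP with positive gap and spread at most $R$, almost surely*
$$\lim_{T\to\infty}\frac{N}{\log T}\sum_{t<T}\bigl(V^{\pi^*}-V^{\pi_t}\bigr)=\frac{(m-1)\,|S^*|}{m\,c}.$$

*Proof.* Fix a state with optimal action $j$, and take $\nu_a=\nu^*_{s,a}$. Theorem 1 gives $q_t,e_t\to0$. For $a\ne j$, put
$$r_a=Q_j-Q_a,\qquad Y_t(a)=Ncr_a\,n_t(a).$$
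Condition (10) holds for both signs with $\ell(z)=\sigma c(Q_a-z)$. Lemmas 1, 2(ii) and 3, with $\xi$ tending to zero, give $\theta_t(a)\sim-Y_t(a)\to-\infty$.

Let $\tau_t=\sum_{t'<t}d_{t'}/Z_{t'}$. For each $a\ne j$,
$$\Delta\tau_t=e^{-\theta_t(a)}\Delta n_t(a)=e^{(1+o(1))Y_t(a)}\,\Delta Y_t(a).$$
The increments of $Y_t(a)$ are bounded, so comparison with an integral gives $\log\tau_t\sim Y_t(a)$. Since the logits sum to zero,
$$\log Z_t=\theta_t(j)+o(1)\sim(m-1)\log\tau_t .$$
Let $D_t=\sum_{t'<t}d_{t'}=\sum_{t'<t}Z_{t'}\Delta\tau_{t'}$. As $\Delta\tau_t\le1$, a second comparison with an integral gives $\log D_t\sim m\log\tau_t$. Therefore
$$N\sum_{a\ne j}r_a\,n_T(a)=\frac1c\sum_{a\ne j}Y_T(a)\sim\frac{m-1}{mc}\,\log D_T.\tag{15}$$

By the performance difference identity [17],
$$V^{\pi^*}-V^{\pi_t}=\sum_{s,a}d_t(s)\,\pi_t(a\mid s)\bigl(\max_{a'}Q^*(s,a')-Q^*(s,a)\bigr).$$
The total regret is thus the sum over states of the left side of (15).

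*Case $s\in S^*$.* Here $d_t$ has a positive limit, so $\log D_T\sim\log T$.

*Case $s\notin S^*$.* An episode reaches $s$ only after taking a suboptimal action at a state of $S^*$. By the first case, $D_T=O(\log T)$, so $s$ contributes $O(\log\log T)$.

Summing over states proves the theorem. ∎

For the conical ramp with $2\eta\le\epsilon$, equation (14) shows that further epochs raise $c$ from $\eta$ towards $\epsilon/2$. Sample reuse then lowers the regret constant by a factor of up to $\epsilon/(2\eta)$ while the critical gap stays zero. Theorem 4 describes almost every run and does not bound the expected regret, which can be polynomial at large step sizes even with one epoch [18].
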